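\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Approximating the Multi-task $n$-vehicle Exploration Problem: An Efficient Scheme for Any Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-task $n$-vehicle exploration problem, $n$ vehicles that can refuel one another are divided into $m$ groups, and each group is ordered, so as to maximize the shortest range of a group. We give an efficient polynomial time approximation scheme for this problem, with $m$ part of the input. No fully polynomial scheme exists unless P=NP. The scheme extends to tasks with $d$ different distances: it reaches $1-\e$ times the optimum in time $g(\e,d)$ times a polynomial of fixed degree. For arbitrary distances and fixed $\e$, we give a polynomial time algorithm that meets the same guarantee for all but $\kappa(\e)$ tasks, where $\kappa(\e)$ is independent of the instance.
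\end{abstract}

\section{Introduction}
Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be positive integers. For $S\subseteq\{1,\dots,n\}$ put
$$f(S)=\max_\pi\ \sum_{k=1}^{|S|}\frac{a_{\pi(k)}}{b_{\pi(1)}+\cdots+b_{\pi(k)}},$$
where $\pi$ runs over the orders of $S$. Suppose that vehicle $i$ holds $a_i$ units of oil and burns $b_i$ units per unit of distance. Then $f(S)$ is the range of a convoy whose members refuel one another and drop out one at a time. Computing it is the $n$-vehicle exploration problem, also called the airplane refueling problem. Gamzu and Segev \cite{GS} gave a polynomial time approximation scheme (PTAS) for it, Lomachenko and Enikeev \cite{LE} gave a fast $1/2$-approximation, and Harks \cite{Ha} recently proved it NP-hard.

The multi-task $n$-vehicle exploration problem (MTNVEP) of Xu and Cui \cite{XC1} is
\begin{equation}\label{mt}
\max_{S_1,\dots,S_m}\ \min_{1\le j\le m} f(S_j),
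\end{equation}
where $S_1,\dots,S_m$ partition the fleet. They proved it strongly NP-hard, and gave an $O(n3^n)$ algorithm and four heuristics. In \cite{XC2} they removed the orders, replacing $f(S)$ by $\sum_S a_i/\sum_S b_i$. They showed that this variant is still strongly NP-hard, and solved it in pseudo-polynomial time for fixed $m$. We know of no earlier approximation scheme for (\ref{mt}), even for $m=2$.

If the $b_i$ are far apart, then $f(S)$ is nearly $\sum_S a_i/b_i$. Thus (\ref{mt}) contains machine covering, which has approximation schemes on identical machines \cite{Wo}, on machines of few types \cite{JM} and on related machines \cite{AE}. Those schemes round the large jobs to a bounded number of types and treat the small jobs as a fluid. Neither step carries over directly, because vehicles of similar consumption interfere. For example, $k$ identical vehicles travel only $1+\frac12+\cdots+\frac1k$ times as far as one, and this effect can occur at unboundedly many scales of $b_i$.

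In this paper we keep the orders and prove the following results.
\begin{itemize}
\item MTNVEP has an efficient PTAS (EPTAS), that is, one whose exponent does not depend on the accuracy. The number $m$ is part of the input, and the tasks may have any fixed number of different distances (Theorem~\ref{main}). It has no fully polynomial scheme unless P=NP (Theorem~\ref{nofptas}).
\item For arbitrary distances and fixed accuracy, the same guarantee can be met in polynomial time for all but a constant number of tasks (Theorem~\ref{general}).
\end{itemize}

We split each group into a \emph{head} of boundedly many vehicles and a \emph{tail} of vehicles that contribute little individually. An exchange argument shows that only boundedly many consumption scales matter for the heads. The tails are cut into almost independent blocks and found by a search with polylogarithmically many states per stage. We use several standard ideas: partitioning by ratio \cite{SW}, shifting \cite{HM}, dual approximation with a layered graph that carries small items forward \cite{HS}, approximate Pareto sets \cite{PY}, the configuration linear program \cite{BS}, and assignment rounding \cite{ST}. A geometric division of the prefix sums and a separation of scales already appear in \cite{GS} for one convoy.

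Section 2 states the models. Section 3 studies the structure of a group. Section 4 gives the algorithms, and Section 5 lists what remains open.

\section{The models}
\begin{definition}[MTNVEP with distances]
Given $n$ vehicles and $m\le n$ tasks with positive rational distances $L_1,\dots,L_m$, find disjoint groups $S_1,\dots,S_m$ maximizing $\min_j f(S_j)/L_j$. We write $\OPT$ for the maximum, $d$ for the number of different distances, and $\Lambda$ for the input length.
\end{definition}

Problem (\ref{mt}) is the case $d=1$, since unused vehicles can be appended to any group.

\begin{definition}[Credit and value]
Vehicle $i$ has \emph{size} $b_i$ and \emph{ratio} $r_i=a_i/b_i$. In an ordered set, let $C_i$ be the total size up to and including $i$. The \emph{credit} of $i$ is $a_i/C_i$, and the \emph{value} of the ordered set is the sum of its credits.
\end{definition}

A credit is at most the ratio of its vehicle, and deleting vehicles never lowers the other credits. Hence, for $Y\subseteq S$,
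\begin{equation}\label{sub}
f(S\setminus Y)\le f(S)\le f(S\setminus Y)+\sum_{i\in Y}r_i .
\end{equation}

Throughout, $\e=1/J$ for an integer $J\ge10$, and $q=1+\e$. The notation $O(\cdot)$ hides absolute constants only, so it suffices to reach $(1-O(\e))\OPT$. We round every $b_i$, $r_i$ and $L_j$ up to an integer power of $q$ and reset $a_i=r_ib_i$. This changes each credit by a factor of at most $q^2$. The \emph{level} of a vehicle is the integer $\log_q b_i$, and its \emph{type} is the pair $(r_i,b_i)$.

A \emph{constant} is a computable function of $\e$ and $d$; in Section 4.3 it depends on $\e$ alone. A running time is \emph{efficient} if it is a constant times $\Lambda^{O(1)}$. A quantity is \emph{polylogarithmic} if it is at most $c(\ln\Lambda)^c$ for a constant $c$. Since $(\ln\Lambda)^c\le c^c\Lambda$, a polylogarithmic factor preserves efficiency.

\section{Structure analysis}
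We first split a group into a head and a tail. We then study heads in Section 3.2 and tails in Section 3.3.

\subsection{Heads and tails}
Let $G$ be the least power of $q$ with $G\ge 2J^{2J+1}$.

\begin{lemma}\label{merge}
Let $S_1,\dots,S_l$ be nonempty ordered sets such that every ratio in $S_p$ is at least $G$ times every ratio in $S_{p+1}$. One can efficiently order their union so that its value is at least $1-6\e$ times the sum of their values.
\end{lemma}

\begin{proof}
Let $C_i$ and the credits refer to the given orders. Put $V=J^J$ and $x_k=J^oV^k$ for $k\in\mathbf Z$. For some $o\in\{0,\dots,J-1\}$, the vehicles with $C_i\in\bigcup_k(x_k,Jx_k]$ carry at most an $\e$ fraction of the total credit. Set them aside. Let $S_{p,k}$ consist of the vehicles of $S_p$ with $C_i\in(Jx_k,x_{k+1}]$. Its total size is at most $x_{k+1}$.

For each $k$, keep $S_{1,k},S_{2,k},\dots$ up to and including the first set $S_{p,k}$ that brings the total size above $x_k$. Keep all of them if there is no such set. If there is one, let $r$ be the least ratio in $S_p$. The kept sets have credit at least $rx_k/x_{k+1}=r/V$. The later sets have credit at most
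$$\sum_{j\ge1}rG^{-j}V\le 2rV/G\le \e r/V .$$
So we lose at most a further $\e$ fraction.

Order the kept vehicles by $k$, then by $p$, then as in $S_p$. Those with index $k$ have total size at most $2x_{k+1}$, so those with index below $k$ have total size at most $3x_k$. The new prefix sum of $i\in S_{p,k}$ is therefore at most $3x_k+x_k+C_i\le(1+4\e)C_i$. Append all other vehicles at the end. The lemma follows from $(1-\e)^2/(1+4\e)\ge1-6\e$.
\end{proof}

Let $\eta<1$ be a power of $q$, to be fixed in Section 4. Put $\theta_h=\eta G^{-h}$ for $0\le h\le J$, and let $N$ be the least integer with $\theta_J(1+\frac12+\cdots+\frac1N)\ge1$.

\begin{lemma}\label{split}
From an ordered set of value at least $D$ one can efficiently extract two disjoint subsets, the \emph{head} $A$ and the \emph{tail} $B$, and numbers $h\in\{1,\dots,J\}$ and $s\in\{0,\e,2\e,\dots,1\}$, such that:
\begin{enumerate}
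\item[(a)] $|A|\le N$ and all ratios in $A$ exceed $\theta_{h-1}D$; if one of them is at least $D$, then $|A|=1$;
\item[(b)] all ratios in $B$ are at most $\theta_hD$, and $f(B)\ge sD$;
\item[(c)] $f(A)+sD\ge(1-2\e)D$.
\end{enumerate}
If $s=0$ we take $B=\emptyset$.
\end{lemma}

\begin{proof}
If some vehicle has ratio at least $D$, take it as $A$, with $h=1$ and $s=0$. Otherwise choose $h$ so that the vehicles with ratio in $(\theta_hD,\theta_{h-1}D]$ carry at most an $\e$ fraction of the value. Let $A$ and $B$ be the vehicles above and below this interval. Take the largest $s$ for which $sD$ is at most the credit of $B$. Then (b) and (c) hold.

If $|A|>N$, keep any $N$ of its vehicles. In order of increasing size, the $k$th of them has credit at least $\theta_JD/k$. So $f(A)\ge D$, and (c) still holds.
\end{proof}

\subsection{Coloring the heads}
Put $w=\lceil\log_q(N/\e)\rceil$. Two vehicles are \emph{close} if their levels differ by at most $w$. A member of a set is \emph{isolated} if it is close to no other member.

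\begin{lemma}\label{iso}
If $|A|\le N$ and all members of $Y\subseteq A$ are isolated in $A$, then $f(A)\ge(1-\e)\bigl(f(A\setminus Y)+\sum_{y\in Y}r_y\bigr)$.
\end{lemma}

\begin{proof}
Take the prefix sums $C_i$ of an optimal order of $A\setminus Y$, and put $C_y=b_y$ for $y\in Y$. Order $A$ by these numbers.

A vehicle preceding $y\in Y$ has size at most $b_y$, hence less than $\e b_y/N$. Suppose next that $y\in Y$ precedes $i\notin Y$, and let $b$ be the largest size counted in $C_i$. Then $b\ge C_i/N\ge b_y/N$. As $y$ is isolated, $b>Nb_y/\e$, so $b_y<\e C_i/N$. Thus every vehicle $i$ has new prefix sum at most $(1+\e)C_i$.
\end{proof}

Consider vehicles whose ratios are taken from $\Gamma$ values, called \emph{grades} and numbered $g=1,\dots,\Gamma$. Suppose we are given a set $K$ of levels and integers $\mu_1\ge\cdots\ge\mu_\Gamma\ge0$. The numbering of the grades need not follow their magnitude.

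A vehicle of grade $g$ is \emph{anchored} if its level is within $gw$ of a level in $K$, and \emph{free} otherwise. The \emph{color} of an anchored vehicle is its grade together with its level. The color of a free vehicle is its grade alone. There are at most $\Gamma(|K|(2\Gamma w+1)+1)$ colors. Define
$$\varphi(A)=f(\text{anchored vehicles of }A)+\sum_{i\in A\text{ free}}r_i .$$
This depends only on the multiset of colors of $A$, which we call its \emph{pattern}. By (\ref{sub}), $\varphi(A)\ge f(A)$. The next lemma shows that this optimistic value can nearly be attained for all heads at once. Put
$$H=N(2w+1)(\Gamma+1)+1.$$

\begin{lemma}\label{swap}
Let $P$ be a set of vehicles containing $n(g,l)$ vehicles of grade $g$ and level $l$. Assume that
\begin{enumerate}
\item[(i)] $n(g,l)\le\mu_g$ whenever $l\notin K$;
\item[(ii)] $\sum_l\min(n(g,l),\mu_g)\ge H\mu_g$ whenever $P$ has a free vehicle of grade $g$.
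\end{enumerate}
Given disjoint sets $A_j\subseteq P$ with $|A_j|\le N$, one can efficiently find disjoint sets $A_j'\subseteq P$ such that $A_j'$ has the same multiset of grades as $A_j$ and $f(A_j')\ge(1-\e)\varphi(A_j)$.
\end{lemma}

\begin{proof}
Regard each unused vehicle of $P$ as a further one-element set. A \emph{clash} is a pair of close vehicles in the same set, at least one of them free. Its \emph{rank} is the smaller of their two grade numbers.

{\it Step 1.} A clash of rank $g$ has a free member of grade $g$. Indeed, if it has a free member of grade $g'>g$, then the level of the other member is more than $g'w-w\ge gw$ away from $K$, so that member is free too.

{\it Step 2.} Take a clash of the largest rank $g$, in a set $A$, and let $x$ be a free member of grade $g$. By (i), $\mu_g\ge1$. By (ii), we can list $H\mu_g$ vehicles of grade $g$ with at most $\mu_g$ on each level. At most $N(2w+1)\mu_g$ of them belong to $A$ or are close to a member of $A$.

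The levels within $w$ of the level of $x$ lie outside $K$. By (i) and the monotonicity of $\mu$, they hold at most $(2w+1)\Gamma\mu_g$ vehicles of grade number at least $g$. The sets containing these vehicles have at most $N(2w+1)\Gamma\mu_g$ members in total.

By the choice of $H$, some listed vehicle $y$ avoids both exclusions. Exchange $x$ and $y$. Then $y$ is isolated in its new set, and every new clash involving $x$ has rank below $g$. So the number of clashes of rank $g$ drops, and none of higher rank appears. There are never more than $nN$ clashes, so none is left after at most $\Gamma nN$ exchanges.

{\it Step 3.} Let $A_j'$ be the final sets. Their free vehicles are isolated. An anchored vehicle moves only in the role of $y$, so it is isolated on arrival, and so is any anchored vehicle that arrives later. Hence every anchored vehicle that has moved is also isolated at the end.

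Let $A_j^\circ$ be the anchored vehicles of $A_j$ that never moved. Exchanges preserve grades, so Lemma~\ref{iso} and (\ref{sub}) give
$$f(A_j')\ge(1-\e)\Bigl(f(A_j^\circ)+\sum_{i\in A_j\setminus A_j^\circ}r_i\Bigr)\ge(1-\e)\varphi(A_j).\qedhere$$
\end{proof}

\subsection{Cutting the tails into blocks}
The tails will belong to at most $T$ classes, where $T$ is a constant. Put
$$\delta=\e/T,\qquad R=(\log_qG)/\delta,\qquad W=Z^{1/\delta},$$
where $Z$ is the least power of $q$ with $Z\ge2R/\e^2$. These numbers do not depend on $\eta$.

Divide the powers of $q$ into runs of $\log_qG$ consecutive powers, and delete every $(1/\delta)$th run. There are $1/\delta$ possible offsets for this deletion. The remaining ratios form \emph{strips}. A strip has at most $R$ ratios, and ratios in different strips differ by a factor of more than $G$.

For a second offset $o\in\{0,\dots,1/\delta-1\}$, put $X_k=Z^oW^k$ and call $(X_k,X_{k+1}]$ the $k$th \emph{window}. The \emph{cell} $(p,k)$ consists of the types with ratio in strip $p$ and size in window $k$. It has two kinds of \emph{pieces}:
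\begin{itemize}
\item an \emph{ordinary piece}, which is a type of the cell;
\item a \emph{bundle}, which has a ratio of strip $p$ and size $X_k/\e$, and stands for many smaller vehicles.
\end{itemize}
A \emph{block} of the cell is a nonempty sequence of pieces of total size at most $X_{k+1}$. It has fewer than $W$ pieces, so a cell has a constant number of possible blocks. The \emph{denominator} of a piece is $2X_k$ plus its prefix sum in the block. The \emph{value} of the block is the sum, over its pieces, of ratio times size divided by denominator.

\begin{lemma}\label{cut}
Let each of at most $T$ classes $\tau$ be a finite family of sets with positive weights, and let $V_\tau>0$ be the weighted sum of $f$ over the class. For some choice of the two offsets, every set $B$ can be turned into at most one block per cell so that:
\begin{enumerate}
\item[(a)] each ordinary piece is backed by a vehicle of $B$ of its type; each bundle in window $k$ is backed by vehicles of $B$ of its ratio, of size at most $X_k$ each and at least $X_k/\e$ in total; no vehicle of $B$ is used twice;
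\item[(b)] the blocks of class $\tau$ have weighted value at least $(1-5\e)V_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order each set optimally, and divide the weighted credits of class $\tau$ by $V_\tau$. The resulting shares add up to at most $T$. For some first offset, the deleted runs carry a share of at most $\delta T=\e$. Let $B_p$ be the part of $B$ in strip $p$. In every class, the weighted sum of the $f(B_p)$ is then at least $(1-\e)V_\tau$.

Now order each $B_p$ optimally. By the same averaging, there is a second offset for which the vehicles with $C_i\in\bigcup_k(X_k,ZX_k]$ carry at most an $\e$ fraction of the credit of every class. Discard them.

The vehicles of $B_p$ with $C_i\in(ZX_k,X_{k+1}]$ give the block in cell $(p,k)$. Those of size above $X_k$ become ordinary pieces. Scan the others in order, separately for each ratio, and close a batch whenever its total size reaches $X_k/\e$. A closed batch has size at most $qX_k/\e$. Replace it by a bundle at the position of its first member. Discard the batches that are not closed. The total size does not grow, so it is at most $X_{k+1}$, and (a) holds.

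At the position of a vehicle $i$, at most one batch per ratio has begun and not ended. The denominator there is therefore at most
$$2X_k+C_i+RX_k/\e\le C_i+\e ZX_k\le qC_i .$$
So each piece has value at least $q^{-2}$ times the credit of the vehicles behind it.

It remains to bound the credit of the unclosed batches of $B_p$. Order their vehicles, on their own, by increasing $k$. A vehicle $i$ with index $k$ then has prefix sum at most $2RX_k/\e\le\e C_i$, so its credit grows by a factor of at least $1/\e$. The new credits add up to at most $f(B_p)$. Hence the old ones add up to at most $\e f(B_p)$. Now (b) follows from $(1-\e)(1-2\e)q^{-2}\ge1-5\e$.
\end{proof}

For the converse, call a block \emph{filled} if each ordinary piece holds at most one vehicle of its type, and each bundle holds vehicles of its ratio of total size at most $q$ times its own size. The \emph{profit} of a vehicle $i$ is $a_i$ divided by the denominator of its piece.

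\begin{lemma}\label{assemble}
Suppose we are given disjoint filled blocks, at most $M$ per cell, with ratios at most $u$ and total profit $V$. One can efficiently arrange their vehicles into $M$ disjoint ordered sets, each of value at least $(1-7\e)(V/M-Wu)$.
\end{lemma}

\begin{proof}
A filled block has profit at most $uqX_{k+1}/(2X_k)\le Wu$. Sort the blocks by decreasing profit and cut the list into rows of $M$ blocks, the last row possibly shorter. View each block as an edge between its row and its cell. This bipartite multigraph has maximum degree at most $M$. By K\"onig's edge coloring theorem \cite{Sc}, it splits in polynomial time into $M$ matchings.

Each matching contains one block of every full row. The profit of that block is at least $1/M$ times the total profit of the next row. So each matching has profit at least $V/M-Wu$.

A matching has at most one block per cell. Within a strip, concatenate its blocks by increasing window. The blocks before window $k$ have total size at most $q(X_k+X_{k-1}+\cdots)\le2X_k$. Thus every credit is at least $1/q$ times the corresponding profit. Finally, join the strips by Lemma~\ref{merge}.
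\end{proof}

\section{Approximation algorithms}
We first compute the tails. We then combine them with heads, for a fixed number of distances in Section 4.2 and for general distances in Section 4.3.

\subsection{Computing the tails}
The next lemma takes the following input:
\begin{itemize}
\item at most $T$ classes $\tau$, each with an integer $1\le M_\tau\le2n$, a demand $v_\tau>0$ and a ratio bound $u_\tau\le\e v_\tau/W$;
\item a nonnegative rational price for each vehicle;
\item a constant number of colors, which are disjoint sets of types, and some disjoint families of colors.
\end{itemize}
A \emph{reference} consists of disjoint sets of vehicles. For each class $\tau$ it has $m_\tau$ sets, where $M_\tau/q\le m_\tau\le M_\tau$, each with ratios at most $u_\tau$ and $f\ge v_\tau$.

\begin{lemma}\label{tails}
One can efficiently compute a list of systems of disjoint ordered sets with the following properties.
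\begin{enumerate}
\item[(a)] Every listed system has $M_\tau$ sets of class $\tau$, each with ratios at most $u_\tau$ and value at least $(1-O(\e))v_\tau$. In each given family $\mathcal K$, it leaves at least $\lfloor\delta|\mathcal K|\rfloor$ colors completely unused.
\item[(b)] For every reference, some listed system has no larger total price and uses no more vehicles of any color.
\end{enumerate}
\end{lemma}

\begin{proof}
We try all pairs of offsets. Only strips that contain a vehicle and windows that meet $[\min b_i,\sum b_i]$ are needed. Let $\ell=O(\Lambda^2)$ be the number of these cells.

{\it Step 1: plans.} Let $\mathcal F$ consist of $0$ and all $\lfloor q^i\rfloor$ and $\lceil q^i\rceil$ with $i\ge0$. For each positive integer $x$, it meets both $[x/q,x]$ and $[x,qx]$. A \emph{plan} specifies the following numbers from $\mathcal F$ in every cell:
\begin{itemize}
\item for each class $\tau$, the number of copies of each block with ratios at most $u_\tau$, at most $M_\tau$ copies in all;
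\item for each type of the cell, the number of vehicles put in \emph{stock}.
\end{itemize}
For each type, the ordinary pieces and the stock together must not exceed the available vehicles. The plan takes the cheapest ones. There are polylogarithmically many choices per cell.

For a fixed ratio, let $\Delta_k$ be the total size of its bundles in windows up to $k$, and let $\sigma_k$ be the total size of its stock in windows before $k$. The plan is \emph{$\alpha$-supplied} if $\Delta_k\le\alpha\sigma_k$ for all ratios and all $k$.

Apply Lemma~\ref{cut} to a reference, with unit weights. Put the vehicles behind bundles in stock, and round all numbers down to $\mathcal F$. This gives a $q$-supplied plan in which class $\tau$ has value at least $(1-O(\e))M_\tau v_\tau$. It takes no more vehicles of any type than the reference does.

{\it Step 2: a layered graph.} Process the cells strip by strip, and by increasing $k$ within a strip. For each ratio of the current strip we keep a balance $Q_k$, which is $0$ at the first window. Put $\nu=\lceil\log_2(4n)\rceil$ and $\gamma=\e/\nu$.

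A choice for the cell is allowed if $\Delta_k-\Delta_{k-1}\le Q_k$ for each ratio. The next balance $Q_{k+1}$ is the least number $X_{k+1}(1+\gamma)^i$, with integer $i\ge0$, that is at least
$$Q_k-(\Delta_k-\Delta_{k-1})+q(\sigma_{k+1}-\sigma_k).$$
Both differences depend only on the choice for this cell. Since $\sigma_{k+1}-\sigma_k\le nX_{k+1}$, induction gives $Q_k\le4nX_k$. So there are polylogarithmically many vectors of balances at each cell.

Take these vectors as nodes and the allowed choices as arcs, with a single node between consecutive strips and at each end. Every path through this graph is a plan. Since balances are rounded up, every $q$-supplied plan is a path.

We claim that every path is $\alpha$-supplied for $\alpha=q/(1-4\e)$. Fix a ratio and a window $k$. Let $\xi$ be the total amount added by rounding up to and including $Q_k$, and put $Y=q\sigma_k+\xi$. Then $Q_k=Y-\Delta_{k-1}$, so $\Delta_k\le Y$. Also $Q_j\le Y$ for all $j\le k$.

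Rounding $Q_j$ adds at most $X_j+\gamma Q_j$. We have $\sum_{j\le k}X_j\le2X_k$ and $\sum_{j\le k-\nu}Q_j\le8nX_{k-\nu}\le2X_k$. Hence $\xi\le3X_k+\gamma\nu Y=3X_k+\e Y$, and
$$(1-\e)\Delta_k\le(1-\e)Y\le q\sigma_k+3X_k .$$
If window $k$ has a bundle of this ratio, then $X_k\le\e\Delta_k$, and the claim follows. Otherwise the inequality $\Delta_k\le\alpha\sigma_k$ is inherited from the previous window.

{\it Step 3: a short list of paths.} Give each arc an integer vector. For each color, it records the number of vehicles taken. For each class $\tau$, it records the value of the blocks in units of $\e v_\tau/\ell$, rounded down. Over a whole path, this rounding loses at most $\e v_\tau$. A block of class $\tau$ has value at most $Wu_\tau\le\e v_\tau$, so all coordinates of a path are at most $2n\ell^2$.

Arrange the layers in a balanced binary tree with $t\le\lceil\log_2\ell\rceil+1$ tiers. Divide each coordinate axis into $\{0\}$ and the intervals between consecutive powers of $1+\delta/(2t)$. This gives polylogarithmically many boxes. At a leaf, consider all arcs of its layer. At an inner node, consider all concatenations of paths kept by its two children. In both cases keep only a cheapest path for each pair of end nodes and each box. This takes efficient time.

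By induction on the tree, every path is matched at the root by a kept path of no larger price whose coordinates agree with its own within a factor $(1+\delta/(2t))^t\le1+\delta$. In particular, this holds for the plan of Step 1.

{\it Step 4: from plans to sets.} For each kept plan, fill the ordinary pieces. Then fill the bundles by increasing $k$, using stock of the same ratio from earlier windows. Stop filling a bundle as soon as it holds size at least $(1/\alpha-\e)X_k/\e$. It then holds at most $X_k/(\alpha\e)$. Since $\Delta_k/\alpha\le\sigma_k$, the stock never runs out. The profit of each class is at least $1-6\e$ times its value.

Discard the plan if some class has profit zero. Otherwise, define the share of a vehicle as its profit divided by that of its class. The shares add up to at most $T$. For each color, of which $c$ vehicles are used, remove the $\lfloor\delta c\rfloor$ vehicles of least share. In each family $\mathcal K$, remove all vehicles of the $\lfloor\delta|\mathcal K|\rfloor$ colors of least total share. The removed shares add up to at most $2\delta T=2\e$, so every class keeps a $1-2\e$ fraction of its profit.

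Consider the plan that matches a reference. Its class $\tau$ still has profit $(1-O(\e))M_\tau v_\tau$. If the reference uses $c^*$ vehicles of a color, then $c\le(1+\delta)c^*$. When $c>c^*$, the integer $c-c^*$ is at most $\delta c$, hence at most $\lfloor\delta c\rfloor$. So at most $c^*$ vehicles of that color remain.

Keep only the plans that reach this profit bound in every class, and apply Lemma~\ref{assemble} to each class. As $Wu_\tau\le\e v_\tau$, this proves (a) and (b).
\end{proof}

\subsection{A fixed number of distances}
\begin{theorem}\label{main}
For MTNVEP with $d$ different distances, one can find disjoint ordered groups such that group $j$ has value at least $(1-\e)\OPT\cdot L_j$ for every $j$, in time $g(\e,d)\Lambda^{O(1)}$ for a computable function $g$. In particular, MTNVEP has an EPTAS when $m$ is part of the input.
\end{theorem}

\begin{proof}
The optimum lies between $\min r_i/\max L_j$ and $\sum r_i/\min L_j$. We try the $O(\Lambda/\e)$ powers $\lambda$ of $q$ that could equal $\OPT$ rounded down. Let $D_1>D_2>\cdots$ be the different values of $\lambda L_j$, and let $m_e$ tasks have distance $D_e$. Call $\lambda$ \emph{feasible} if $\lambda\le\OPT$.

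It suffices to give a procedure that succeeds for every feasible $\lambda$ and, whenever it succeeds, returns groups of value $(1-O(\e))\lambda L_j$. We then use the largest successful $\lambda$.

Take $T=dJ^2$, which fixes $\delta$ and $W$. Let $\eta$ be the largest power of $q$ not exceeding $\e^2/W$. This fixes $\theta_h$, $N$ and $w$.

{\it Step 1: colors.} The grades are the powers of $q$ in $\bigcup_e[\theta_JD_e,D_e]$. Their number $\Gamma$ is bounded by a constant, and hence so is $H$. The grade of a vehicle is the largest grade not exceeding its ratio, if there is one. In evaluating heads we lower each ratio to its grade. This can only lower values.

For each grade $g$, its \emph{core} consists of the $H/\delta$ levels holding the most vehicles of that grade, or all occupied levels if there are fewer. Let $\mu_g$ be the largest number of vehicles of grade $g$ on a level outside its core. Number the grades by decreasing $\mu_g$, and let $K$ be the union of the cores. Section 3.2 now defines a constant number of colors. For each $g$ with $\mu_g>0$, the $H/\delta$ colors $(g,l)$ with $l$ in the core of $g$ form a family.

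{\it Step 2: tails.} The classes are the triples $\tau=(e,h,s)$, with $h$ and $s$ as in Lemma~\ref{split} and $s>0$. Put $v_\tau=sD_e$ and $u_\tau=\theta_hD_e$. Then $u_\tau\le\e v_\tau/W$. Try all of the polylogarithmically many choices of numbers $M_\tau\in\mathcal F\cap[0,2n]$. For each choice, omit the classes with $M_\tau=0$, run Lemma~\ref{tails} with zero prices, and try every listed system.

Let $P$ be the set of graded vehicles that the system does not use. It satisfies (i) of Lemma~\ref{swap}. If it has a free vehicle of grade $g$, then $\mu_g>0$, and the system leaves $H$ colors of the family of $g$ unused. Each of them has at least $\mu_g$ vehicles, so (ii) holds too.

{\it Step 3: heads.} Call $(e,h,s,\chi)$ \emph{admissible} if $\chi$ is a pattern of at most $N$ colors, all its grades exceed $\theta_{h-1}D_e$, and
$$\varphi(\chi)+sD_e\ge(1-2\e)D_e .$$
We look for nonnegative integers $x(e,h,s,\chi)$, one for each admissible tuple, such that:
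\begin{itemize}
\item $\sum_{h,s,\chi}x(e,h,s,\chi)=m_e$ for each $e$;
\item $\sum_\chi x(e,h,s,\chi)\le M_{(e,h,s)}$ whenever $s>0$;
\item the chosen patterns use each color at most as often as it occurs in $P$.
\end{itemize}
This integer program has a constant number of variables. It can be solved efficiently, because integer programming takes time polynomial in the input length times a function of the number of variables \cite{Le}.

If it has a solution, choose disjoint heads in $P$ with these patterns and apply Lemma~\ref{swap}. Give each head with $s>0$ its own tail of class $(e,h,s)$. Since $\theta_{h-1}=G\theta_h$, Lemma~\ref{merge} joins them into a group of value at least $(1-O(\e))D_e$. The procedure then succeeds.

{\it Step 4: feasible values succeed.} Let $\lambda$ be feasible, and apply Lemma~\ref{split} to the groups of an optimal solution. Their tails form a reference for one of the choices of $(M_\tau)$. By Lemma~\ref{tails}(b), some listed system uses no more vehicles of any color than these tails do. So $P$ has enough vehicles of every color for the patterns of the heads.

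Lowering ratios to grades changes a head only if it is one vehicle of ratio at least $D_e$, and then its grade is still at least $D_e$. Since $\varphi\ge f$, all the heads give admissible tuples. Thus the integer program has a solution.
\end{proof}

The dependence on $1/\e$ cannot be made polynomial. This is the approximation form of the hardness result of \cite{XC1}. We include a proof because the objective is not integer valued.

\begin{theorem}\label{nofptas}
When $m$ is part of the input, MTNVEP has no fully polynomial time approximation scheme unless P=NP.
\end{theorem}

\begin{proof}
Take an instance $c_1,\dots,c_{3m}$ of the strongly NP-complete problem 3-Partition \cite{GJ}, with $\sum c_i=mU$ and $U/4<c_i<U/2$. Put $b_i=(4U)^i$ and $a_i=c_ib_i$. Ordering by increasing size shows that
$$\Bigl(1-\frac1{4U}\Bigr)\sum_{i\in S}c_i\le f(S)\le\sum_{i\in S}c_i .$$
So $\OPT\ge U-1/4$ if the partition exists, and $\OPT\le U-1$ otherwise. Accuracy $1/(2U)$ separates these cases.
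\end{proof}

\subsection{General distances}
We need a standard rounding fact, in the manner of \cite{ST}. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{lemma}\label{round}
Suppose vehicles are assigned fractionally to receivers, with total weight at most $1$ per vehicle, and each receiver has a laminar family of sets of vehicles. In polynomial time one can find an integral assignment, using only pairs of positive weight, with the following property. From each set in its family, each receiver gets its fractional amount rounded up or down. Moreover, any one given linear profit can be kept from decreasing.
\end{lemma}

\begin{proof}
The constraints are integer bounds on sums over two laminar families of vehicle--receiver pairs. Their matrix is totally unimodular \cite{Sc}. Take a vertex of maximum profit.
\end{proof}

We use one consequence twice. Suppose the vehicles assigned to a receiver carry numbers $t_i\in[0,t^*]$, and its family contains all the sets $\{i:t_i\ge t\}$. Integrating over $t$ shows that
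\begin{equation}\label{abel}
\text{rounding changes the receiver's total of the $t_i$ by at most $t^*$.}
\end{equation}

\begin{theorem}\label{general}
For every fixed $\e>0$ there are a number $\kappa(\e)$ and a polynomial time algorithm with the following property. For MTNVEP with arbitrary distances, it finds disjoint ordered groups such that group $j$ has value at least $(1-\e)\OPT\cdot L_j$ for all but at most $\kappa(\e)$ tasks $j$.
\end{theorem}

\begin{proof}
We search over $\lambda$ and define $D_e$ and $m_e$ as before. Take $T=1$, and let $\eta$ be the largest power of $q$ not exceeding $\e^2/W$. All constants now depend on $\e$ alone. One of them, an integer $E$, is fixed in Step 5.

{\it Step 1: a fractional solution.} Given prices and a distance $D$, we can find an ordered set of value $(1-O(\e))D$ that costs no more than any set with $f\ge D$, if such a set exists. To do so, try all $h$, $s$ and heads satisfying (a) and (c) of Lemma~\ref{split}. There are at most $(n+1)^N$ heads. If $s>0$, take the cheapest tail from Lemma~\ref{tails} with $M=1$, $v=sD$, $u=\theta_hD$ and no colors, and join it by Lemma~\ref{merge}.

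Consider the configuration system
$$x_{e,S}\ge0,\qquad \sum_Sx_{e,S}=m_e\ \text{ for all }e,\qquad\sum_e\sum_{S\ni i}x_{e,S}\le1\ \text{ for all }i,$$
where $S$ runs over the sets that reach the above bound $(1-O(\e))D_e$. By Farkas' lemma it is solvable unless there are $y\ge0$ and $z$ with
$$\sum_em_ez_e-\sum_iy_i\ge1,\qquad z_e\le\sum_{i\in S}y_i\ \text{ for all }(e,S).$$
Suppose $\lambda$ is feasible, $y\ge0$, and the first inequality holds. Then some group of an optimal solution, of distance $D_e$, costs less than $z_e$ at prices $y$. So the procedure above finds a violated constraint.

The ellipsoid method \cite{GLS} therefore produces polynomially many constraints with no common solution. The configuration system is solvable on the corresponding sets, and we solve it. If the procedure ever fails to find a violated constraint, we reject $\lambda$. After dividing all $D_e$ by one power of $q$ that is $1+O(\e)$, we may assume that every set used for $e$ has value at least $D_e$.

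{\it Step 2: a reserve that renews itself.} Let $c=\lceil\log_qJ\rceil$, so that $D_{e+c}\le\e D_e$. Add $\kappa=2Ec$ fictitious vehicles of size $1$ and ratio $D_1$. Give $2E$ of them, as one-element sets of weight $1$, to each $e\le c$.

Process $e=1,2,\dots$ in turn. We maintain that $e$ holds, when its turn comes, total weight $m_e+2E$ of sets of value at least $D_e$. Call such a set \emph{trivial} if it contains a vehicle of ratio at least $(1-2\e)D_e$.
\begin{itemize}
\item If the trivial sets have weight at least $m_e$, call $e$ \emph{simple}. Keep weight $m_e$ of them, each reduced to one such vehicle. Pass the remaining weight $2E$ to $e+c$.
\item Otherwise take weight $E$ of nontrivial sets. Cut each of them after its shortest prefix of credit at least $\e D_e$. This prefix has credit below $(1-\e)D_e$, so both parts have value at least $\e D_e\ge D_{e+c}$. Pass both parts, of total weight $2E$, to $e+c$. Then $e$ keeps weight $m_e+E$.
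\end{itemize}
Sets passed beyond the last distance are dropped. No vehicle gains weight. Each turn divides the weight of at most one set, and cutting preserves the total length of the list, so the list stays of polynomial size.

{\it Step 3: rounding.} We define receivers and apply Lemma~\ref{round} once to all of them.

One receiver takes the vehicles of all simple distances. Its family consists of the sets $\{i:r_i\ge(1-2\e)D_e\}$. Its fractional amount from such a set is at least the integer $\sum m_{e'}$, summed over simple $e'\le e$. Rounding preserves this bound. Assigning its vehicles in order of decreasing ratio thus serves all simple distances.

For every other $e$, split its sets by Lemma~\ref{split}. One receiver takes their heads. For this receiver, the grades are the powers of $q$ in $[\theta_JD_e,D_e]$, and larger ratios are lowered to $D_e$. Let $y(g,l)$ be its fractional amount of grade $g$ and level $l$. The core of $g$ consists of the $2H$ levels with the largest $y(g,l)$, or all levels with $y(g,l)>0$ if there are fewer. Let $\mu_g$ be the largest $\lceil y(g,l)\rceil$ outside the core. Number the grades by decreasing $\mu_g$, and let $K$ be the union of the cores. This defines colors. The laminar family consists of the colors and the sets of vehicles of a given grade and level.

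Each tail class $(e,h,s)$ with $s>0$ has two receivers. Let $y_t$ be the fractional amount of type $t$ in the class. The first receiver takes the amount $\lfloor y_t\rfloor$, and its family consists of the types. The second takes the amount $y_t-\lfloor y_t\rfloor$, and its family consists of the types and the sets $\{i:r_i\ge r\}$.

We now show that the vehicles received for a nonsimple $e$ contain $m_e$ disjoint groups of range $(1-O(\e))D_e$. Only their existence is needed.

{\it Step 4: the tails.} Let the constant $c_0$ bound the number of types plus the number of possible blocks in a cell. Consider a tail class with demand $v=sD_e$, ratio bound $u=\theta_hD_e\le\e v/W$ and total weight $\omega\ge c_0/\e$. We claim that its two receivers hold $\lceil\omega\rceil$ disjoint sets of range $(1-O(\e))v$.

The first receiver has exactly $\lfloor y_t\rfloor$ vehicles of type $t$. The second has at most one of each type. By (\ref{abel}), their ratios add up to at least $\sum_t(y_t-\lfloor y_t\rfloor)r_t-u$, where $r_t$ is the ratio of type $t$.

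Delete the amount $y_t-\lfloor y_t\rfloor$ of each type $t$ from the weighted tails, dividing weights where necessary. Add each vehicle of the second receiver as a one-element set of weight $1$. By (\ref{sub}), the weighted sum of $f$ is now at least $\omega v-u$. The amount of each type equals the number of vehicles received.

Apply Lemma~\ref{cut}, and let $z_\beta$ be the total weight of block $\beta$. Make $\lceil z_\beta\rceil$ empty copies of $\beta$. A one-element set gives a block only in the cell of its vehicle, so each cell has at most $\omega+c_0$ copies.

Scale down the amounts behind each bundle so that their total size is exactly that of the bundle. Spread the amounts behind each piece of $\beta$ evenly over the copies of $\beta$, and spread each type evenly over its received vehicles. This assigns the received vehicles fractionally to pieces, with profit at least $(1-5\e)(\omega v-u)$. An ordinary piece gets amount at most $1$, and a bundle gets at most its own size.

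Apply Lemma~\ref{round} with the pieces as receivers and the families $\{i:b_i\ge b\}$. The profit does not decrease, and an ordinary piece gets at most one vehicle. By (\ref{abel}), a bundle in window $k$ gets size at most $X_k/\e+X_k=qX_k/\e$. So the copies are filled blocks. Keep the $\lceil\omega\rceil$ most profitable ones in each cell, which loses at most an $\e$ fraction of the profit. Lemma~\ref{assemble} proves the claim.

{\it Step 5: the heads.} Let $P$ be the set given to the head receiver of $e$. It satisfies (i) of Lemma~\ref{swap}. For (ii) there are three cases.
\begin{itemize}
\item If $\mu_g\ge2$, each of the $2H$ core levels holds at least $\mu_g-1\ge\mu_g/2$ vehicles of grade $g$, so (ii) holds.
\item If $\mu_g=1$, the free vehicles of grade $g$ lie on different levels. If there are at least $H$ of them, (ii) holds. Otherwise remove them from $P$.
\item If $\mu_g=0$, there is no free vehicle of grade $g$.
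\end{itemize}
In every color, $P$ now falls short of the fractional amount by at most $H$.

Let the constants $c_1$ and $c_2$ bound the number of colors and the number of triples $(h,s,\chi)$, where $\chi$ is a pattern of at most $N$ colors. They do not depend on $E$. Set
$$E=c_2+Hc_1+J^2c_0/\e .$$

Round down the total weight of the sets of $e$ with each triple $(h,s,\chi)$. This loses at most $c_2$. Drop at most $Hc_1$ of the remaining triples so that $P$ has enough vehicles of every color. Then drop all triples with $s>0$ whose tail class has weight below $c_0/\e$, which loses at most $J^2c_0/\e$. We started from weight $m_e+E$, so at least $m_e$ triples remain, counted with multiplicity.

Each of them satisfies $\varphi(\chi)+sD_e\ge(1-2\e)D_e$. Lemma~\ref{swap} supplies their heads and Step 4 supplies their tails. Lemma~\ref{merge} joins these into groups of range $(1-O(\e))D_e$.

Finally, for each nonsimple $e$, run the algorithm of Theorem~\ref{main} with $m_e$ equal tasks on the vehicles received for $e$. Every task now has a group of value $(1-O(\e))\lambda L_j$. Deleting the fictitious vehicles affects at most $\kappa$ groups.
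\end{proof}

\section{Conclusion and future work}
MTNVEP combines two NP-hard choices, the partition of the fleet and the order within each group. We have shown that both can be made to any fixed accuracy in polynomial time, with an exponent independent of the accuracy. Thus MTNVEP has the same approximability status as covering identical machines: it has an EPTAS, and it has no fully polynomial scheme unless P=NP.

Three questions remain. First, for an unbounded number of distances we have not obtained a true PTAS, since Theorem~\ref{general} may leave $\kappa(\e)$ tasks unserved. Second, our constants grow like iterated exponentials in $1/\e$, so the schemes are not practical; it would be useful to know whether time $2^{\mathrm{poly}(1/\e)}\Lambda^{O(1)}$ is possible for (\ref{mt}). Third, the variant without orders has a pseudo-polynomial algorithm for fixed $m$ \cite{XC2}, and we do not know whether MTNVEP has one for $m=2$.

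\begin{thebibliography}{99}
\bibitem{AE} Y. Azar, L. Epstein. Approximation schemes for covering and scheduling on related machines. APPROX, 1998.
\bibitem{BS} N. Bansal, M. Sviridenko. The Santa Claus problem. STOC, 2006.
\bibitem{GS} I. Gamzu, D. Segev. A polynomial-time approximation scheme for the airplane refueling problem. \emph{Journal of Scheduling} 22 (2019), 119--135.
\bibitem{GJ} M. R. Garey, D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Ha} T. Harks. NP-completeness of the airplane refueling problem. arXiv:2612.10978, 2026.
\bibitem{HM} D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32 (1985).
\bibitem{HS} D. S. Hochbaum, D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. \emph{SIAM Journal on Computing} 17 (1988).
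\bibitem{JM} K. Jansen, M. Maack. An EPTAS for scheduling on unrelated machines of few different types. arXiv:1701.03263, 2017.
\bibitem{Le} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8 (1983).
\bibitem{LE} O. Lomachenko, A. Enikeev. A fast greedy algorithm with a 0.5 approximation guarantee for the airplane refueling problem. arXiv:2610.15222, 2026.
\bibitem{PY} C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.
\bibitem{Sc} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{ST} D. B. Shmoys, \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming} 62 (1993).
\bibitem{SW} M. Skutella, G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. \emph{Mathematics of Operations Research} 25 (2000).
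\bibitem{Wo} G. J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. \emph{Operations Research Letters} 20 (1997).
\bibitem{XC1} Y. Xu, J. Cui. Multitask $n$-vehicle exploration problem: complexity and algorithm. \emph{Journal of Systems Science and Complexity} 25 (2012).
\bibitem{XC2} Y. Xu, J. Cui. A variant of multi-task $n$-vehicle exploration problem: maximizing every processor's average profit. arXiv:1103.3224, 2011.
\end{thebibliography}

\end{document}
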